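\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Po}{\mathcal{P}}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{{\bf The Asymptotic Cost of Hiding the Periodic Traces of Upscaling for Gaussian Image Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
This report determines how much of an image must be given up in order to upscale it without leaving periodic traces. The source is a stationary Gaussian field. Its covariance is a small random perturbation, unknown to the forger, of a nominal one such as the 2D-AR model of \cite{REPORT}. The factor is a fixed rational number, and the forger may use any periodic rule, nonlinear or randomized, that reads pixels and independent random numbers within a distance $w$. Section~\ref{sec:traces} shows that, for almost every source, the output is nonstationary unless it is independent of the source. Section~\ref{sec:det} treats $N\times N$ outputs of bounded power, with $w$ and the period of size $N^{o(1)}$. When $w\gg\log N$, the least mean squared loss at which the output can pass for a weakly dependent stationary field is $(1+o(1))\,\Gamma\log N/w$, where $\Gamma$ is an explicit integral of the source spectrum. The lower bound holds with probability tending to one over the source, and is enforced by one detector that knows neither the factor nor the rule. It is attained by an explicit chirped sinc kernel, provided that genuine images may have any bounded spectrum. The constant comes from a sharp inequality for trigonometric polynomials with a small product.

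\section{Periodic Traces in the Statistics of a Resampled Image}
\label{sec:traces}

V\'azquez-Pad\'in, P\'erez-Gonz\'alez and Comesa\~na-Alfaro \cite{REPORT,TIFS} describe an unprocessed image by a first-order 2D-AR model. This is the centered stationary Gaussian field on $\Z^2$ with spectral density
\begin{equation}
f_0(\omega)=\frac{\sigma_S^2}{(1+\rho^2-2\rho\cos\omega_1)(1+\rho^2-2\rho\cos\omega_2)},\qquad |\rho|<1.
\label{eq:ar}
\end{equation}
Since such a model is only approximate, we let the source $X$ depart from it slightly. Let $c_0$ be the covariance function of \eqref{eq:ar}, let $|\cdot|$ be the maximum norm, and fix any $\tau>2$. The source is centered, stationary and Gaussian, with covariance
\begin{equation}
c(l)=c_0(l)+\eta\,(1+|l|)^{-\tau}\chi_l,\qquad \chi_l=\chi_{-l}\in[-1,1].
\label{eq:source}
\end{equation}
Here $\eta>0$ is any number small enough for all the densities $f(\omega)=\sum_l c(l)e^{-il\cdot\omega}$ to exceed some $\lambda>0$. These densities form a bounded and equicontinuous class $\mathcal F$. The \emph{prior} on $\mathcal F$ makes the $\chi_l$ uniform and, apart from the symmetry, independent. The forger knows the prior but not $f$.\footnote{Some uncertainty is essential. A forger who knew the covariance $\mathbf\Sigma$ of an interpolated image could whiten it by adding Gaussian noise of covariance $\|\mathbf\Sigma\|\mathbf I-\mathbf\Sigma$.} The only properties of \eqref{eq:ar} that we use are $f_0>0$ and $c_0(l)=o(|l|^{-\tau})$.

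Fix a resampling factor $\xi=L/M$ in lowest terms, with $L\geq2$. Let $U_j$, $j\in\Z^2$, be i.i.d.\ uniform variables independent of $X$. A \emph{resampler} of radius $w\geq1$ and period $P$, a multiple of $L$, is a family of measurable rules
\begin{equation*}
Z_n=\Phi_n\big((X_j,U_j)_{j\in B_n}\big),\qquad B_n\triangleq\{j\in\Z^2:|j-n/\xi|\leq w\},
\end{equation*}
such that translating $(X,U)$ by $Pp/\xi$ translates $Z$ by $Pp$, for all $p\in\Z^2$. This covers the kernels of \cite{REPORT} followed by quantization or block compression. It also covers random jitter, median filtering, and convolutional networks with noise inputs and a finite receptive field.

Let $X^\circ(t)$, $t\in\R^2$, be the ideal (sinc) interpolation of $X$, and let $\Pi$ be the orthogonal projection in $L^2$ onto the closed linear span of the source pixels. The \emph{loss} of a resampler is
\begin{equation*}
D\triangleq\frac1{P^2}\sum_{n \bmod P}\E\big[(\Pi Z_n-X^\circ(n/\xi))^2\big].
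\end{equation*}
It does not charge for invented detail that is uncorrelated with the source. It is at most the mean squared error, defined in the same way without $\Pi$, so our lower bounds apply to both.

The analyst has to accept stationary images of unknown law. Given $V\geq1$, let the class $\mathcal G_V$ of \emph{genuine} images consist of
\begin{enumerate}
\item[(i)] the centered stationary Gaussian fields with spectral density at most $V$;
\item[(ii)] the strictly stationary fields for which
$|\Cov(\psi(Z_a,Z_b),\psi'(Z_{a'},Z_{b'}))|\leq V(1+t)^{-3}$
whenever $|\psi|,|\psi'|\leq1$, where $t$ is the distance between $\{a,b\}$ and $\{a',b'\}$.
\end{enumerate}

The traces of a \emph{linear} resampler are well understood. Sathe and Vaidyanathan \cite{SATHE} showed that an interpolation filter preserves stationarity only when its aliases do not overlap, which excludes finite kernels. The resulting periodic correlations drive the detectors in \cite{POPESCU,GALLAGHER,CYCLO}, and Pasquini and B\"ohme \cite{PASQUINI} bounded the detectability of linear downscaling through divergences. In \cite{REPORT}, the dependence on the polyphase component is averaged out in order to reach a Toeplitz matrix, and a residual mismatch is observed. A forger would like such an average to be exact. Kirchner and B\"ohme \cite{KIRCHNER} proposed jitter and median filtering to suppress the periodicity, and diffusion models have since been used to erase forensic traces \cite{TAILANIAN}. These attacks were assessed by experiment. Barni and Tondi \cite{BARNI} found exact limits for distortion-constrained attacks, but for memoryless sources and first-order statistics.

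To our knowledge, no earlier result limits what a general nonlinear or randomized resampler can hide. Our first result is that exact concealment destroys the image.

\begin{theorem}
\label{th:exact}
Fix a resampler with factor $\xi=L/M$, $L\geq2$. If its output is not independent of the source, then for almost every $f$ under the prior the output is not stationary.
\end{theorem}

This includes downscaling by non-integer rational ratios. The condition $L\geq2$ is necessary, since decimation by an integer preserves stationarity. On a finite image, however, a weak trace can go unnoticed. Our main result gives the price of making it weak enough, in terms of
\begin{equation*}
\Gamma(f)\triangleq\frac1{4\pi^2}\int_{-\pi}^{\pi}\big[f(\pi,\nu)+f(\nu,\pi)\big]\,d\nu .
\end{equation*}

\begin{theorem}
\label{th:main}
Fix a rational $\xi>1$ and $\varepsilon\in(0,1)$. An $N\times N$ block is observed, $N\to\infty$, and $\log N\leq V=N^{o(1)}$.
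\begin{enumerate}
\item[(a)] The false alarm probability of Algorithm~\ref{alg:det}, which depends only on $N$ and $V$, tends to zero uniformly over $\mathcal G_V$.
\item[(b)] Take any sequence of resamplers with $w,P\leq V$ and with $\E[Z_n^2]$ bounded uniformly in $n$, $N$ and $f\in\mathcal F$. For all $f$ outside a set of prior probability $o(1)$, either Algorithm~\ref{alg:det} flags the output with probability at least $1-\varepsilon$, or
\begin{equation*}
D\geq
\begin{cases}
(1-\varepsilon)\,\Gamma(f)\,\dfrac{\log N}{w}, & \text{if } w/\log N\to\infty,\\[2mm]
(1-\varepsilon)\Var(X_0), & \text{if } w\leq(\log N)/(3L).
\end{cases}
\end{equation*}
\item[(c)] Let $w\leq V$ and $w/\log N\to\infty$. Run Algorithm~\ref{alg:res} with $s=(1+\varepsilon)\log N$ and a bounded noise level $\sigma\geq1/w$. Uniformly in $f\in\mathcal F$, its loss is
\begin{equation*}
D=(1+\varepsilon+o(1))\,\Gamma(f)\,\frac{\log N}{w},
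\end{equation*}
and its mean squared error is $D+\sigma^2$. The observed block is within $o(1)$ in total variation of a block of a Gaussian field in $\mathcal G_V$ whose spectral density is at least $\sigma^2$.
\end{enumerate}
\end{theorem}

With $\sigma=1/w$ the term $\sigma^2$ is negligible, so the threshold is the same for the loss and for the mean squared error. At the nominal model \eqref{eq:ar} it reads
\begin{equation*}
\frac{\Gamma(f_0)}{\Var(X_0)}\,\frac{\log N}{w}=\frac1\pi\,\frac{1-\rho}{1+\rho}\,\frac{\log N}{w}.
\end{equation*}
To first order, therefore, no nonlinear or randomized rule does better than a linear kernel with a little white noise.

Part (c) concerns periodic traces. It gives no protection against an analyst who knows the shape of the genuine spectrum, as the eigenvalue test of \cite{TIFS} in part assumes. Such knowledge can only help the analyst, so (b) is unaffected. We do not treat irrational factors, non-Gaussian sources, or randomness shared over long distances, and we do not find the constant when $w$ is a large fixed multiple of $\log N$.

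The proof uses the uncertainty in the source covariance at long lags. There, the first-order response of the output correlation involves only the linear part of the resampler, in the sense of Bussgang and Price \cite{BUSSGANG,PRICE}, and a local rule has no means of compensating for it. Section~\ref{subsec:exp} derives this expansion, Section~\ref{subsec:fixed} proves Theorem~\ref{th:exact}, and Section~\ref{subsec:lin} bounds the loss of a linear part with weak traces. Logarithms are natural, and $C$ denotes constants that depend only on $\xi$, $\mathcal F$ and the power bound.

\subsection{Output Correlation at Long Lags}
\label{subsec:exp}

We use Mehler's formula in the following form (see \cite{JANSON}). Let $X'$ and $X''$ be centered, jointly Gaussian vectors with covariance matrices at least $\lambda\mathbf I$ and cross-covariance $\mathbf K$. Let $|g'|,|g''|\leq G$. Let $a'^{(q)}$ be the tensor of $q$-th derivatives of $x\mapsto\E[g'(X'+x)]$ at $0$, and define $a''^{(q)}$ likewise. Then
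\begin{equation}
\Big|\E[g'(X')g''(X'')]-\sum_{q=0}^{Q}\frac1{q!}\big\langle a'^{(q)},\mathbf K^{\otimes q}a''^{(q)}\big\rangle\Big|\leq G^2\Big(\frac{\|\mathbf K\|}{\lambda}\Big)^{Q+1}.
\label{eq:mehler}
\end{equation}
Moreover, the $q$-th term is at most $G^2(\|\mathbf K\|/\lambda)^q$ in modulus, also for complex $\mathbf K$. Both facts follow by whitening the two vectors, expanding in Hermite polynomials, and applying the Cauchy--Schwarz inequality.

Consider a resampler with $|Z_n|\leq G$. The function $g_n\triangleq\E[Z_n\mid X]$ depends only on the pixels in $B_n$. Denote its tensors by $a_n^{(q)}$, extended by zero outside $B_n$. They depend on the source only through the \emph{near} covariances $c(l)$, $|l|\leq2w$.

Take a lag $m$ with $m_1>4\xi w$. The windows $B_n$ and $B_{n+m}$ are disjoint, so $R(n,m)\triangleq\E[Z_nZ_{n+m}]=\E[g_ng_{n+m}]$. Their cross-covariance involves only the \emph{far} covariances
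\begin{equation*}
y_l\triangleq c(l),\qquad l\in\mathcal L_m\triangleq\{l\in\Z^2:|l-m/\xi|\leq2w\},
\end{equation*}
and $\|\mathbf K\|\leq\sum_l|y_l|$. The term of degree $q$ in the expansion of $R(n,m)$ is
\begin{equation}
\frac1{q!}\sum_{\mathbf l\in\mathcal L_m^q}r_q(n,m,\mathbf l)\,y_{l^1}\cdots y_{l^q},\qquad
r_q(n,m,\mathbf l)\triangleq\sum_{\mathbf j\in(\Z^2)^q}a_n^{(q)}(\mathbf j)\,a_{n+m}^{(q)}(\mathbf j+\mathbf l),
\label{eq:rq}
\end{equation}
where $\mathbf l=(l^1,\dots,l^q)$. The definition of $r_q$ makes sense for every $m$ and $\mathbf l$.

Every $l\in\mathcal L_m$ has first coordinate larger than $2w$. Hence, under the prior, the vector $y$ is uniform on a box and is independent of the coefficients $r_q$.

\subsection{Traces for a Fixed Resampler}
\label{subsec:fixed}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Some bounded function $\psi$ of finitely many output pixels has a nonconstant conditional mean given $X$. This mean is a fixed function of finitely many source pixels, whose law has a positive density. So neither the hypothesis nor the choice of $\psi$ depends on $f$. The translates of $\psi$ form a bounded resampler, of the same period and a larger radius, whose output is stationary whenever $Z$ is. We may therefore assume that $Z$ is bounded and that $g_0$ is nonconstant.

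Fix the near covariances. Since the Hermite polynomials are complete, $a_0^{(q)}\neq0$ for some $q\geq1$. Suppose that $Z$ is stationary with positive conditional probability. By Fubini's theorem, it suffices to derive a contradiction from this.

Put $e=(1,0)$. For large $m_1$, the box of far covariances lies inside a complex polydisc, centered at the origin, on which $\sum_l|y_l|\leq\lambda/2$. There the expansion of $R(0,m)-R(e,m)$ converges to an analytic function of $y$. This function vanishes on a subset of the box of positive measure, so all its homogeneous parts vanish. As $r_q$ is symmetric in $l^1,\dots,l^q$, we obtain $r_q(0,m,\cdot)=r_q(e,m,\cdot)$.

Introduce the Laurent polynomials
\begin{equation*}
A_n(z)\triangleq\sum_{\mathbf j}a_n^{(q)}(\mathbf j)\,z_1^{j^1}\cdots z_q^{j^q},
\end{equation*}
where each $z_i$ is a pair of variables, and let $A_n^*$ be $A_n$ with all variables inverted. The generating function of $r_q(n,m,\cdot)$ is $A_n^*A_{n+m}$. Thus
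\begin{equation}
A_0^*A_m=A_e^*A_{m+e}
\label{eq:laurent}
\end{equation}
for large $m_1$. Periodicity gives $A_{m+Pe}=(z_1\cdots z_q)^{Pe/\xi}A_m$, which extends \eqref{eq:laurent} to all $m$.

Taking $m=0$ shows that $A_e\neq0$. The rational function $u\triangleq A_0^*/A_e^*$ then satisfies $A_{m+e}=uA_m$ for all $m$, and hence $u^P=(z_1\cdots z_q)^{Pe/\xi}$. In the first variable of $z_1$, the degrees of the numerator and the denominator of $u$ must then differ by $1/\xi=M/L$. This is not an integer.
\end{proof}

\subsection{Loss for Resamplers with Weak Traces}
\label{subsec:lin}

Consider again a bounded resampler, and write $a_n=a_n^{(1)}$. Gaussian integration by parts gives $\E[Z_nX_i]=\sum_ja_n(j)c(i-j)$ for all $i$. Therefore $\Pi Z_n=\sum_ja_n(j)X_j$, and $\lambda\sum_ja_n(j)^2\leq\E[Z_n^2]$. We measure the traces of this linear part by
\begin{equation}
\Delta\triangleq\max_{n,n',m,l}\big|r_1(n,m,l)-r_1(n',m,l)\big|.
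\label{eq:defect}
\end{equation}

To obtain an ordinary interpolation kernel, average $a_{n+Lp}(j+Mp)$ over $p$ modulo $P/L$. Since $L$ and $M$ are coprime, the average has the form $h(n/\xi-j)$, where $h$ is supported in $L^{-1}\Z^2\cap[-w,w]^2$. By stationarity and convexity, the loss $D_h$ of the linear resampler with kernel $h$ is at most $D$.

For any kernel on this grid, let $H(\omega)\triangleq L^{-2}\sum_th(t)e^{-i\omega\cdot t}$, which has period $2\pi L$ in each variable. For $t\in L^{-1}\Z^2$,
\begin{equation}
\sum_{j\in\Z^2}h(t-j)e^{i\omega\cdot j}=\sum_{p\bmod L}H(\omega+2\pi p)\,e^{i(\omega+2\pi p)\cdot t}.
\label{eq:alias}
\end{equation}
Averaging over the $L^2$ phases of $t=n/\xi$ removes the cross terms in the squared error, and gives
\begin{equation}
D_h=\frac1{4\pi^2}\int_{[-\pi L,\pi L]^2}\big|H(\omega)-\mathbf 1_{[-\pi,\pi]^2}(\omega)\big|^2f(\omega)\,d\omega .
\label{eq:loss}
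\end{equation}

Next, put $\bar r(n,v)\triangleq\sum_jh(n/\xi-j)\,h(n/\xi-j+v)$. Every $v\in L^{-1}\Z^2$ can be written as $m/\xi-l$, and $\bar r(n,v)$ is then the average over $p,p'$ of
\begin{equation*}
r_1\big(n+Lp,\;m+L(p'-p),\;l+M(p'-p)\big).
\end{equation*}
So $\bar r(n,v)$ varies by at most $\Delta$ with $n$. For $p\notin L\Z^2$ the numbers $e^{2\pi ip\cdot n/\xi}$, $n$ modulo $L$, sum to zero. Consequently,
\begin{equation}
\big|H(\omega)\overline{H(\omega+2\pi p)}\big|
=\frac1{L^4}\Big|\sum_{|v|\leq2w}e^{-i\omega\cdot v}\sum_{n\bmod L}e^{2\pi ip\cdot n/\xi}\,\bar r(n,v)\Big|\leq Cw^2\Delta .
\label{eq:product}
\end{equation}

A small loss requires $H$ to be close to one up to the Nyquist frequency, while \eqref{eq:product} prevents $H$ and its alias from being large together. This conflict resembles the Balian--Low theorem (see \cite{NITZAN} for a quantitative form). We need it at an exponential scale and with the exact constant. The following inequality is proved in Appendix~\ref{app:sep}.

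\begin{lemma}
\label{lem:sep}
Let $A$ and $B$ be trigonometric polynomials with frequencies in $L^{-1}\Z\cap[-w,w]$. Suppose that $|A|\leq1$, $|B|\leq1$ and $|AB|\leq e^{-s}$ on $\R$. If $|A(x_1)B(x_2)|\geq e^{-b}$ with $0<b\leq s$, then
\begin{equation*}
w\,|x_1-x_2|\geq s-C\sqrt{sb},
\end{equation*}
where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}
\label{lem:loss}
Suppose that $\E[Z_n^2]\leq C$, $w=N^{o(1)}$ and $\Delta\leq N^{-1+o(1)}$. If $w/\log N\to\infty$, then $D\geq(1-o(1))\Gamma(f)\log N/w$. If $w\leq(\log N)/(3L)$, then $D\geq(1-o(1))\Var(X_0)$. Both bounds are uniform in $f\in\mathcal F$.
\end{lemma}

\begin{proof}
The power bound gives $\sum_th(t)^2\leq C$, so $|H|\leq Cw$.

Suppose first that $w/\log N\to\infty$. Fix $\nu$, and consider
\begin{equation*}
A(x)=\frac{H(\pi+x,\nu)}{Cw},\qquad B(x)=\frac{H(-\pi+x,\nu)}{Cw}.
\end{equation*}
By \eqref{eq:product}, $|AB|\leq e^{-s}$ with $s=(1-o(1))\log N$. Let $x_1$ be the largest $x\leq0$ with $|H(\pi+x,\nu)|\geq1/w$, and let $x_2$ be the smallest $x\geq0$ with $|H(-\pi+x,\nu)|\geq1/w$. They are taken to be infinite if no such points exist. Lemma~\ref{lem:sep}, with $b=C\log w=o(s)$, shows that
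\begin{equation*}
x_2-x_1\geq\ell,\qquad \ell=(1-o(1))\frac{\log N}{w},
\end{equation*}
where $\ell$ does not depend on $\nu$.

Hence, among the frequencies $\omega_1\in[-\pi,\pi]$ within $\ell$ of $\pm\pi$, there is a set of length at least $\ell$ on which $|1-H(\omega_1,\nu)|\geq1-1/w$. We integrate over $|\nu|<\pi-\ell$ in \eqref{eq:loss}, and repeat with the coordinates exchanged. The two regions are disjoint. Since $\ell\to0$, and $\mathcal F$ is equicontinuous and bounded below, we get $D_h\geq(1-o(1))\,\ell\,\Gamma(f)$.

Suppose now that $w\leq(\log N)/(3L)$. Up to a factor of modulus one, $H(\cdot,\nu)$ is a polynomial of degree at most $2Lw$ in $e^{i\omega_1/L}$. Factoring it shows that the maximum of its modulus is at most $2^{2Lw}$ times the geometric mean of its modulus. That mean is unchanged by a shift of $2\pi$, so its square is at most $Cw^2\Delta$ by \eqref{eq:product}. Therefore $|H|\leq N^{(\log4)/3-1/2+o(1)}\to0$, and the claim follows from \eqref{eq:loss}.
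\end{proof}

\section{Resampling Detection and Concealment}
\label{sec:det}

Algorithm~\ref{alg:det} is a cyclostationarity test in the spirit of \cite{CYCLO}. It compares empirical correlations across phases, at a lag $\Lambda$ that is much longer than the radius of the resampler. Since $\log V=o(\log N)$, we have $\Lambda=N^{o(1)}$, while every fixed power of $V$ is $o(\Lambda)$.

\begin{algorithm}[ht!]
\caption{Long-Lag Resampling Detector}
\label{alg:det}
\begin{algorithmic}
\REQUIRE an $N\times N$ block $Z$, and $V$
\ENSURE a decision
\STATE $\Lambda\leftarrow\lceil\exp\sqrt{\log V\log N}\,\rceil$, \quad $\kappa\leftarrow0$
\STATE $\bar Z_n\leftarrow\max\{-\Lambda,\min\{Z_n,\Lambda\}\}$ for all $n$
\FOR{$P=2$ \TO $\lfloor V\rfloor$}
\FORALL{$m\in(\Lambda,0)+\{0,\dots,P-1\}^2$}
\FORALL{$n\in\{0,\dots,P-1\}^2$}
\STATE $I\leftarrow\{i\equiv n \bmod P:\ i\text{ and }i+m\text{ lie in the block}\}$
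\STATE $\hat R(n,m)\leftarrow|I|^{-1}\sum_{i\in I}\bar Z_i\bar Z_{i+m}$
\ENDFOR
\STATE $\kappa\leftarrow\max\{\kappa,\ \max_n\hat R(n,m)-\min_n\hat R(n,m)\}$
\ENDFOR
\ENDFOR
\RETURN ``resampled'' if $\kappa>\Lambda^3/N$, and ``genuine'' otherwise
\end{algorithmic}
\end{algorithm}

The forger's counterpart is Algorithm~\ref{alg:res}. Its kernel is a tapered sinc function whose instantaneous cutoff frequency is $\pi-\frac{s}{2w}\sec\frac{\pi t}{2w}$. The noise variables can be drawn from the nearest $U_j$, so this is a resampler of radius $w$ and period $L$. It does not depend on the source class.

\begin{algorithm}[ht!]
\caption{Chirped Sinc Resampler}
\label{alg:res}
\begin{algorithmic}
\REQUIRE $X,\ \xi,\ w,\ s,\ \sigma$
\ENSURE $Z$
\STATE $k\leftarrow\lceil3s/\log(w/s)\rceil$
\STATE $\varphi(\theta)\leftarrow\log\tan(\pi/4+\theta/2)$
\STATE $h_1(t)\leftarrow\cos^k\!\big(\tfrac{\pi t}{2w}\big)\,\dfrac{\sin\big(\pi t-\frac s\pi\,\varphi(\frac{\pi t}{2w})\big)}{\pi t}$ for $|t|<w$, and $0$ otherwise
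\STATE $h(t_1,t_2)\leftarrow h_1(t_1)h_1(t_2)$
\STATE $Z_n\leftarrow\sum_jh(n/\xi-j)X_j+\sigma W_n$, with $W_n$ i.i.d.\ $\mathcal N(0,1)$
\end{algorithmic}
\end{algorithm}

\subsection{Detector Performance Under an Arbitrary Resampler}

\begin{proof}[Proof of Theorem~\ref{th:main}(a) and (b)]
\emph{Concentration.} For large $N$, every set $I$ in Algorithm~\ref{alg:det} has at least $N^2/(4V^2)$ elements. We claim that
\begin{equation}
\Var\hat R(n,m)\leq C\Lambda^4V^4/|I|,
\label{eq:var}
\end{equation}
both for genuine images and for outputs of resamplers with $w\leq V$.

For class (i), the squared gradient of $\hat R(n,m)$ with respect to the pixels is at most $4\Lambda^2/|I|$. The covariance matrix has norm at most $V$, so the Gaussian Poincar\'e inequality gives \eqref{eq:var}. For class (ii), the absolute covariances of one summand with all the summands add up to at most $C\Lambda^4V$.

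For a resampler, the summand with index $i$ depends on the sites in $B_i\cup B_{i+m}$. This set meets at most $Cw^2$ of the corresponding sets, and each of those contributes a covariance of at most $\Lambda^4$. For two disjoint sets, condition on $X$ and apply \eqref{eq:mehler} with $Q=0$. The covariance is at most $\Lambda^4\lambda^{-1}\sum|c(j'-j)|$, where $j$ and $j'$ run over the two sets. Each site belongs to at most $Cw^2$ sets and $c$ is summable, so the total is at most $C\Lambda^4w^4$. This proves \eqref{eq:var}.

The algorithm computes at most $V^5$ averages. By Chebyshev's inequality, all of them are within $\Lambda^3/(2N)$ of their means, except with probability at most $CV^{11}/\Lambda^2=o(1)$. For a stationary field the means do not depend on $n$, which proves (a). For a resampler, it shows that the output is flagged with probability $1-o(1)$ as soon as two means at the same lag differ by more than $2\Lambda^3/N$.

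\emph{Traces of the linear part are visible.} Apply Section~\ref{sec:traces} to the clipped resampler $\bar Z$, with $G=\Lambda$. Condition on the near covariances. This fixes $\Delta$. Suppose that
\begin{equation}
\Delta>\Lambda^{\tau+8}/N .
\label{eq:large}
\end{equation}
The coefficient $r_1(n,m,l)$ has period $P$ in $n$, and it is unchanged when $(m,l)$ is replaced by $(m+Pp,l+Pp/\xi)$. So the maximum in \eqref{eq:defect} is attained at phases $n,n'$ and a lag $m$ that the algorithm examines, and at some $l\in\mathcal L_m$.

The far covariances $y$ at this lag are uniform on a box $\mathcal B$ of dimension $d\leq Cw^2$. By \eqref{eq:source} and $c_0(l)=o(|l|^{-\tau})$,
\begin{equation*}
[-\Lambda^{-\tau}/C,\Lambda^{-\tau}/C]^d\subset\mathcal B\subset[-C\Lambda^{-\tau},C\Lambda^{-\tau}]^d .
\end{equation*}
In particular $\|\mathbf K\|/\lambda\leq1/\Lambda$ on $\mathcal B$. Take $Q=\lceil\log N/\log\Lambda\rceil+1$. By \eqref{eq:mehler} and \eqref{eq:rq}, there is a polynomial $\Psi$ of degree at most $Q$ with
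\begin{equation*}
|R(n,m)-R(n',m)-\Psi(y)|\leq\frac2N\ \text{ on }\mathcal B,\qquad\Big|\frac{\partial\Psi}{\partial y_l}(0)\Big|=\Delta .
\end{equation*}
Bernstein's inequality along the $y_l$ axis gives $\sup_{\mathcal B}|\Psi|\geq\Delta/(CQ\Lambda^{\tau})$.

We now use the Remez inequality of Brudnyi and Ganzburg \cite{BRUDNYI}. For a polynomial $\Psi$ of degree at most $Q$, a convex body $\mathcal B\subset\R^d$ and a subset $\mathcal E\subset\mathcal B$ of positive measure, it states that
\begin{equation*}
\sup_{\mathcal B}|\Psi|\leq\Big(\frac{4d\operatorname{vol}\mathcal B}{\operatorname{vol}\mathcal E}\Big)^Q\sup_{\mathcal E}|\Psi| .
\end{equation*}
Hence $|\Psi(y)|\geq V^{-3Q}\sup_{\mathcal B}|\Psi|$, except with conditional probability at most $4d/V^3\leq C/V$. By the choice of $\Lambda$, we have $V^{3Q}\leq\Lambda^3V^6\leq\Lambda^4$ and $Q\leq V$ for large $N$. Outside the exceptional set, \eqref{eq:large} therefore gives
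\begin{equation*}
|\Psi(y)|\geq\frac{\Lambda^4}{CVN}>\frac{3\Lambda^3}{N},
\end{equation*}
and the output is flagged with probability $1-o(1)$.

\emph{Conclusion.} For all $f$ outside a set of prior probability at most $C/V$, either the output is flagged with probability $1-o(1)$, or \eqref{eq:large} fails. In the second case $\Delta\leq N^{-1+o(1)}$, and Lemma~\ref{lem:loss} bounds the loss of $\bar Z$.

It remains to undo the clipping. If $T$ is a unit vector in the span of the source pixels, then $T$ is standard Gaussian, and the inequalities of H\"older and Chebyshev give
\begin{equation*}
\big|\E[T(Z_n-\bar Z_n)]\big|\leq\|T\|_4\,\|Z_n\|_2\,\Pr(|Z_n|>\Lambda)^{1/4}\leq C\Lambda^{-1/2}.
\end{equation*}
Thus clipping changes $\sqrt D$ by at most $C\Lambda^{-1/2}$. This is negligible in both regimes, because $w=o(\Lambda)$.
\end{proof}

\subsection{Resampler Performance Under an Arbitrary Detector}

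Let $H_1(\omega)\triangleq L^{-1}\sum_{t\in L^{-1}\Z}h_1(t)e^{-i\omega t}$ and $\delta\triangleq s/(2w)$. The next lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}
\label{lem:kernel}
Let $s\to\infty$, $w/s\to\infty$ and $\log w=o(s)$. Then $|H_1|\leq C\log w$,
\begin{equation}
\int_{-\pi L}^{\pi L}\big|H_1-\mathbf 1_{[-\pi+\delta,\pi-\delta]}\big|^2d\omega\leq\frac{C\sqrt s}{w}=o(\delta),
\label{eq:l2}
\end{equation}
and, uniformly in $\omega$ and in the integers $p$ not divisible by $L$,
\begin{equation}
|H_1(\omega)H_1(\omega+2\pi p)|\leq e^{-s+o(s)}.
\label{eq:small}
\end{equation}
\end{lemma}

The passbands of $H_1$ and its alias are $2\delta=s/w$ apart, so the leading term in Lemma~\ref{lem:sep} cannot be improved.

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
We have $H(\omega)=H_1(\omega_1)H_1(\omega_2)$. By \eqref{eq:l2}, $H$ is within $o(\sqrt\delta)$ in $L^2$ of the indicator of $[-\pi+\delta,\pi-\delta]^2$. For that indicator, \eqref{eq:loss} is the integral of $f/(4\pi^2)$ over a frame of width $\delta$, which is $(1+o(1))\,2\delta\,\Gamma(f)$. Hence $D=(1+o(1))\Gamma(f)s/w$. The noise adds $\sigma^2$ to the mean squared error.

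The output is Gaussian. By \eqref{eq:alias}, its covariance $\mathbf\Sigma$ has entries
\begin{align*}
\Sigma_{n,n'}&=\sigma^2\mathbf 1_{n=n'}+\sum_{p\bmod L}e^{-2\pi ip\cdot n'/\xi}\,T_p(n-n'),\\
T_p(m)&\triangleq\frac1{4\pi^2}\int_{[-\pi L,\pi L]^2}f(\omega)H(\omega)\overline{H(\omega+2\pi p)}\,e^{i\omega\cdot m/\xi}\,d\omega .
\end{align*}
Substituting $\omega=\xi\nu$ and folding modulo $2\pi$, we see that convolution by $T_p$ has a symbol bounded by $L^2\sup_\omega|f(\omega)H(\omega)H(\omega+2\pi p)|$. For $p=0$ the symbol is nonnegative.

Let $\mathbf\Sigma_0$ consist of the noise and the term $p=0$. It is a stationary covariance with spectral density between $\sigma^2$ and $\sigma^2+C\log^4w$, which is at most $V$ for large $N$. By Lemma~\ref{lem:kernel}, the other terms give $\|\mathbf\Sigma-\mathbf\Sigma_0\|\leq e^{-s+o(s)}$. Restricting both matrices to the $N^2$ observed pixels, we get in Frobenius norm
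\begin{equation*}
\big\|\mathbf\Sigma_0^{-1/2}(\mathbf\Sigma-\mathbf\Sigma_0)\mathbf\Sigma_0^{-1/2}\big\|_F\leq N\sigma^{-2}e^{-s+o(s)}\leq N^{-\varepsilon+o(1)}.
\end{equation*}
Once this norm is below $1/2$, its square bounds the Kullback--Leibler divergence between the two Gaussian laws. Pinsker's inequality completes the proof.
\end{proof}

\appendix

\section{Appendix: Separation of the Passbands}
\label{app:sep}

We prove Lemma~\ref{lem:sep}. Let $\Po_y$ denote convolution with the Poisson kernel $y/(\pi(x^2+y^2))$. The nonnegative function $\alpha\triangleq-\log|A|$ satisfies
\begin{equation}
\Po_y\alpha\leq\alpha+wy,\qquad y>0.
\label{eq:poisson}
\end{equation}
Estimates of this kind are classical in Beurling--Malliavin theory (see \cite{MNH}), and here the proof is short. The modulus $|A(x)|$ is a constant times a product of at most $2Lw$ factors $|1-\zeta e^{ix/L}|$ with $|\zeta|\leq1$. Applying $\Po_y$ to the logarithm of a factor replaces $\zeta$ by $\varrho\zeta$, where $\varrho=e^{-y/L}$. For $|z|\leq1$,
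\begin{equation*}
|1-\varrho z|^2-\varrho|1-z|^2=(1-\varrho)(1-\varrho|z|^2)\geq0 .
\end{equation*}
So each logarithm decreases by at most $y/(2L)$, which proves \eqref{eq:poisson}. The same holds for $\beta\triangleq-\log|B|$.

If $x_1=x_2$, then $b=s$ and the lemma is trivial. Otherwise, make an affine change of variable so that $x_1=1$ and $x_2=-1$. This replaces $w$ in \eqref{eq:poisson} by $W\triangleq w|x_1-x_2|/2$, and we may assume $W\leq s$. The function $\gamma(x)\triangleq\alpha(x)+\beta(-x)$ satisfies
\begin{equation}
\gamma\geq0,\qquad\gamma(1)\leq b,\qquad\gamma(x)+\gamma(-x)\geq2s,\qquad\Po_y\gamma\leq\gamma+2Wy .
\label{eq:gamma}
\end{equation}
It is periodic with at most logarithmic singularities, so the integrals below converge.

Let $g(x)=x/\sqrt{1-x^2}$ for $|x|<1$ and $g=0$ elsewhere. Its positive part $g_+$ has integral $1$. Fix $0<y\leq1$. By the symmetry of the Poisson kernel and \eqref{eq:gamma},
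\begin{equation*}
\int\gamma\,(\Po_yg_+-g_+)=\int g_+\,(\Po_y\gamma-\gamma)\leq2Wy .
\end{equation*}
For $x>0$ we have $g(x)=g_+(x)$ and $\Po_yg(x)=\Po_yg_+(x)-\Po_yg_+(-x)$. The last inequality can thus be written as
\begin{equation}
\int_0^\infty\big[\gamma(x)+\gamma(-x)\big]\Po_yg_+(-x)\,dx\leq2Wy+\int_0^\infty\gamma\,(g-\Po_yg)\,dx .
\label{eq:dual}
\end{equation}

Using $\arctan u\geq u-u^{3/2}$, the left side of \eqref{eq:dual} is at least
\begin{equation}
\frac{2s}\pi\int_0^1g(t)\arctan\frac yt\,dt\geq\frac{2sy}\pi\int_0^1\frac{dt}{\sqrt{1-t^2}}-Csy^{3/2}=sy-Csy^{3/2}.
\label{eq:left}
\end{equation}

For the right side, note that $\Po_yg\geq0$ on $(0,\infty)$. Hence $g-\Po_yg\leq0$ for $x>1$, and $g-\Po_yg\leq t^{-1/2}$ for $x=1-t\in(0,1)$.

To get a second bound, let $F(z)=z/\sqrt{1-z^2}$, with the principal branch. The function $F-i$ belongs to the Hardy space $H^{3/2}$ of the upper half-plane, and its real part on $\R$ is $g$. So $\Po_yg(x)=\operatorname{Re}F(x+iy)$. At $x=1-t\in(0,1)$ the derivative $F'(x)$ is real, and $|F''|\leq Ct^{-5/2}$ on the segment from $x$ to $x+iy$. Taylor's formula then gives
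\begin{equation*}
(g-\Po_yg)(1-t)\leq C\min\{t^{-1/2},\,y^2t^{-5/2}\},\qquad0<t<1 .
\end{equation*}

The Poisson kernel of parameter $t$ is at least $1/(2\pi t)$ on $[-t,t]$. So \eqref{eq:gamma} yields
\begin{equation*}
\int_{1-t}^1\gamma\leq2\pi t\,\Po_t\gamma(1)\leq2\pi t\,(b+2Wt).
\end{equation*}
Summing over dyadic values of $t$, the last integral in \eqref{eq:dual} is at most
\begin{equation*}
C\sum_t\min\{t^{-1/2},y^2t^{-5/2}\}\,t\,(b+Wt)\leq C\big(by^{1/2}+Wy^{3/2}\big).
\end{equation*}
Together with \eqref{eq:left} and $W\leq s$, this gives $s\leq2W+C(by^{-1/2}+sy^{1/2})$. The choice $y=b/s$ proves the lemma. \qed

\section{Appendix: Frequency Response Calculation}
\label{app:kernel}

We prove Lemma~\ref{lem:kernel}. Put $\mu=s/\pi$ and $\theta=\pi t/(2w)$, so that $\mu\theta=\delta t$. The hypotheses imply $k\to\infty$ and $k=o(s)$. Since $\varphi'=\sec$, we have $|h_1(t)|\leq C/(1+|t|)$, and therefore $|H_1|\leq C\log w$.

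For $|\theta|\leq1$ we have $|\varphi(\theta)-\theta|\leq C|\theta|^3$ and $1-\cos^k\theta\leq k\theta^2/2$. It follows that, for all $t\neq0$,
\begin{equation*}
\Big|h_1(t)-\frac{\sin((\pi-\delta)t)}{\pi t}\Big|\leq\frac{C}{|t|}\min\Big\{1,\frac{st^2}{w^2}\Big\},
\end{equation*}
and the two functions agree at $0$. The squares of these bounds sum over $L^{-1}\Z$ to at most $C\sqrt s/w$. Parseval's identity gives \eqref{eq:l2}.

We turn to \eqref{eq:small}. The Fourier transform of $h_1$ on $\R$ is
\begin{equation}
\hat h_1(\omega)=S\Big(\frac{\pi-\omega}\delta\Big)+S\Big(\frac{\pi+\omega}\delta\Big)-1,\qquad
S(x)\triangleq\frac1{2\pi i}\int e^{i\mu(x\theta-\varphi(\theta))}\cos^k\theta\,\frac{d\theta}\theta,
\label{eq:S}
\end{equation}
where the path runs from $-\pi/2$ to $\pi/2$ and passes below $0$. To check this, write $S$ as $1/2$ plus a principal value, and expand the product of $h_1(t)$ with $\cos\omega t$ into two sines.

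The function $\varphi$ continues analytically to both half-planes. From
\begin{equation*}
\tan\Big(\frac\pi4+\frac{u+iy}2\Big)=\frac{\cos u+i\sinh y}{\cosh y-\sin u}
\end{equation*}
we get $\operatorname{Im}\varphi(u+iy)=\arg(\cos u+i\sinh y)$. At $\theta=u-iy$ with $y>0$, therefore,
\begin{equation}
\big|e^{i\mu(x\theta-\varphi(\theta))}\big|=\exp\big(\mu[xy-\arg(\cos u+i\sinh y)]\big),\qquad|\cos\theta|\leq e^y,
\label{eq:mod}
\end{equation}
with the argument in $(0,\pi)$. The integrand is bounded near $\pm\pi/2$, so the deformations below are legitimate.

\emph{Far from the band edge.} Let $|x|=v/\delta$ with $v\geq1$. Then $\mu|x|-k\geq wv/2$ for large $s$. Move the path to the vertical half-lines issuing from $\pm\pi/2$, downwards if $x<0$ and upwards if $x>0$. In the second case the pole at $0$ contributes $1$. On these lines $|e^{-i\mu\varphi}|\leq e^{s/2}$ and $|\cos\theta|=\sinh y\leq ye^y$, where $y=|\operatorname{Im}\theta|$. Hence
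\begin{equation*}
|S(x)-\mathbf 1_{x>0}|\leq\frac{e^{s/2}\,k!}{(\mu|x|-k)^{k+1}}\leq e^{s/2}\Big(\frac{s}{wv}\Big)^k\leq e^{-2s}v^{-2},
\end{equation*}
using $2k\leq s$ and the definition of $k$. Poisson summation gives $H_1(\omega)=\sum_{p\in\Z}\hat h_1(\omega+2\pi Lp)$. Since $L\geq2$, it follows from \eqref{eq:S} that
\begin{equation}
H_1(\omega)=S(x)+O(e^{-2s}),\qquad x=\frac{\pi-|\omega|}{\delta},\quad|\omega|\leq\pi L .
\label{eq:HS}
\end{equation}

\emph{Inside the band.} Let $Y=\sqrt{s/k}$, so that $Y\to\infty$ and $kY=o(s)$. Put $\gd y\triangleq\arctan\sinh y$ and
\begin{equation*}
\Theta(x)\triangleq\max_{0\leq y\leq Y}(\gd y-xy),\qquad x\geq0 .
\end{equation*}
This function is nonincreasing, and $0\leq\mu\Theta\leq s/2$. We claim that
\begin{equation}
|H_1(\omega)|\leq e^{-\mu\Theta(x)+o(s)}\qquad\text{if }x\geq0 .
\label{eq:in}
\end{equation}
Let $y$ attain the maximum. If $y<1/s$, then $\mu\Theta(x)\leq1$, and \eqref{eq:in} follows from $|H_1|\leq C\log w$. Otherwise, use the three sides of the rectangle of depth $y$ below $[-\pi/2,\pi/2]$. The argument in \eqref{eq:mod} is $\pi/2$ on the vertical sides and at least $\gd y$ on the bottom. So the exponential is at most $e^{-\mu\Theta(x)}$ on the whole path. The factors $\cos^k\theta$ and $1/\theta$, and the length of the path, are at most $e^{o(s)}$. With \eqref{eq:HS}, this proves \eqref{eq:in}.

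\emph{Outside the band.} Let $x\leq0$. Use the polygonal path
\begin{equation*}
-\tfrac\pi2\ \to\ -\pi\ \to\ -\pi-iY\ \to\ \pi-iY\ \to\ \pi\ \to\ \tfrac\pi2,
\end{equation*}
taking boundary values from below on the real segments. The argument in \eqref{eq:mod} is $\pi$ on the real segments and $\pi-\gd y$ on the vertical sides. On the bottom it is at least $\gd Y=\pi-\gd Y-o(1)$. So the exponential is at most $e^{-s+\mu\Theta(|x|)+o(s)}$ on the whole path, and as before
\begin{equation}
|H_1(\omega)|\leq e^{-s+\mu\Theta(|x|)+o(s)}\qquad\text{if }x\leq0 .
\label{eq:out}
\end{equation}

Finally, reduce $\omega$ and $\omega+2\pi p$ modulo $2\pi L$ to points of $[-\pi L,\pi L]$. These differ by a nonzero multiple of $2\pi$, so their values $x$ and $x'$ in \eqref{eq:HS} satisfy $x+x'\leq0$. If both are nonpositive, then \eqref{eq:out} bounds each factor in \eqref{eq:small} by $e^{-s/2+o(s)}$. If, say, $x>0$, then $x'\leq-x$ and $\Theta(|x'|)\leq\Theta(x)$. Multiplying \eqref{eq:in} and \eqref{eq:out} gives \eqref{eq:small}. \qed

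\end{document}
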